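\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\thmref}[1]{Theorem~\ref{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\dist}{dist}

\title{An isoperimetric inequality for antichains and non-uniform Littlewood--Offord inequalities beyond norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n=v_1\varepsilon_1+\cdots+v_n\varepsilon_n$, where the $\varepsilon_i$ are independent Rademacher variables and the $v_i$ are non-zero vectors. The optimal bound for $\PP(S_n=x)$ in terms of a norm of $x$ comes from Milner's theorem on intersecting antichains. For a general metric one needs instead to know how far apart two large antichains can be. We prove a sharp inequality of this kind: if $\cA,\cB$ are antichains of subsets of $[n]$, $0\le a,b\le n/2$, and $|A\sd B|\le a+b$ for all $A\in\cA$, $B\in\cB$, then $|\cA|\le\binom na$ or $|\cB|\le\binom nb$. This proves Frankl's conjecture on antichains of diameter at most $s$ for every even $s$ and every $n>s$. For odd $s$ we obtain it up to the factor $\frac{n+1}{s+1}$. We deduce a Littlewood--Offord inequality for pairs of values of Lipschitz functions whose fibres are antichains. For sums in torsion-free abelian groups we find the optimal bound in terms of the word length of $x$, with no parity restriction, and also for variables uniform on symmetric arithmetic progressions.
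\end{abstract}

\section{Introduction}

Throughout, $\varepsilon_1,\varepsilon_2,\ldots$ are independent random signs with mean zero and $R_n=\varepsilon_1+\cdots+\varepsilon_n$. Given non-zero weights $v_i$ we put $S_n=v_1\varepsilon_1+\cdots+v_n\varepsilon_n$. We write $\delta_{n,k}\in\{0,1\}$ for the residue of $n+k$ modulo $2$. A family of subsets of $[n]$ is an \textit{antichain} if none of its members contains another. Its \textit{diameter} is the largest size of a symmetric difference $A\sd B$ of two members. The sets of one fixed size form a \textit{level}.

Erd\H{o}s \cite{Erdos} and Kleitman \cite{Kleitman70} showed that no atom of $S_n$ is heavier than the heaviest atom of $R_n$. The following refinement takes the position of the atom into account.

\begin{theorem}\label{known}
Let $\|\cdot\|$ be a norm on $\mathbb{R}^d$ and let $0<\|v_i\|\le1$ for all $i$. Then for $x\in\mathbb{R}^d$ and $k=\lceil\|x\|\rceil$,
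\begin{equation}\label{LO}
\PP(S_n=x)\le\PP(R_n=k+\delta_{n,k}).
\end{equation}
\end{theorem}

This is due to Dzindzalieta, Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{DJS} on the line, to Dzindzalieta and Ju\v{s}kevi\v{c}ius \cite{DJ} for the Euclidean norm, and to Luh and Xiang \cite{LX} for all norms, as had been conjectured in \cite{DJ}. The proofs project $x$ onto a line without shortening it. The solutions of $S_n=x$ then form a $k$-intersecting antichain, and Milner's theorem \cite{Milner} bounds its size.

A metric that does not come from a norm need not admit such a projection. Something does survive, however. The average of two solutions expresses $x$ using only the weights on which the two agree. So if $x$ is not a sum of fewer than $k$ terms $\pm v_i$, the solutions form an antichain of diameter at most $n-k$. Frankl \cite{Frankl17} conjectured that an antichain $\cF$ of diameter at most $s<n$ satisfies
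\begin{equation}\label{frankl}
|\cF|\le\binom{n}{\lfloor s/2\rfloor}.
\end{equation}
This would strengthen Milner's theorem in the way that Kleitman's diameter theorem \cite{Kleitman66} strengthens Katona's intersection theorem.

Frankl proved \eqref{frankl} when $n$ is at least a constant multiple of $s^2$, and Wagner \cite{Wagner} checked several small cases by computer. Ge, Xu and Zhao \cite{GXZ} recently obtained the bound $\binom nr$ for all $n\ge 2r-1$ when both $|A\setminus B|$ and $|B\setminus A|$ are always at most $r$, which is a special case of diameter at most $2r$. More is known if $|A\sd B|\le s$ is replaced by the stronger condition $|A\cup B|\le s$. Frankl and Wong \cite{FW} treated pairs of antichains, and Li and Wu \cite{LW} treated families without long chains. The union condition passes to subsets, which allows one to compress the down-set generated by the family. The diameter condition does not.

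Our main result concerns two antichains of arbitrary sizes. For an integer $t\ge0$ put
$$f_n(t)=\binom{n}{\min\{t,\lfloor n/2\rfloor\}},$$
put $f_n(t)=0$ for integers $t<0$, and extend $f_n$ to $\mathbb{R}$ linearly between consecutive integers. The function $f_n$ is continuous and non-decreasing.

\begin{theorem}\label{main}
Let $\cA$ and $\cB$ be antichains of subsets of $[n]$, and let $s$ be an integer such that $|A\sd B|\le s$ for all $A\in\cA$ and $B\in\cB$. Then for all real $p,q$ with $p+q=s$,
$$|\cA|\le f_n(p)\qquad\text{or}\qquad|\cB|\le f_n(q).$$
\end{theorem}

For integers $0\le p,q\le n/2$, the levels $p$ and $q$ give equality in both inequalities. Replacing the members of $\cB$ by their complements turns the theorem into an isoperimetric statement: antichains with more than $\binom np$ and $\binom nq$ members come within distance less than $n-p-q$ of each other. For arbitrary families, Harper's theorem \cite{Harper} gives this conclusion when the sizes exceed those of the whole Hamming balls of radii $p$ and $q$.

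\begin{corollary}\label{diam}
Let $\cF$ be an antichain of subsets of $[n]$ of diameter at most $s$, where $0\le s<n$. If $s$ is even, then $|\cF|\le\binom{n}{s/2}$. If $s$ is odd, then $|\cF|\le\frac{n+1}{s+1}\binom{n}{\lfloor s/2\rfloor}$.
\end{corollary}

Thus Frankl's conjecture holds for all even $s$ and all $n>s$. We do not settle it for odd $s$. There the bound is asymptotically sharp when $n-s=o(n)$.

Since \thmref{main} uses no linear structure, it also applies to non-linear functions of the signs. We order $\{-1,1\}^n$ coordinatewise.

\begin{theorem}\label{metric}
Let $\Phi$ map $\{-1,1\}^n$ to a metric space. Suppose that changing one sign moves $\Phi$ by a distance of at most $2$, and that $\Phi$ takes different values at any two distinct comparable points. Let $j,l\ge0$ be integers of the same parity, and let $\delta=\delta_{n,j}$. If $\dist(x,y)>j+l-2$, then $Y=\Phi(\varepsilon_1,\ldots,\varepsilon_n)$ satisfies
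$$\PP(Y=x)\le\PP(R_{n+\delta}=j)\qquad\text{or}\qquad\PP(Y=y)\le\PP(R_{n+\delta}=l).$$
\end{theorem}

When $\delta=0$, both bounds are attained by $Y=R_n$, $x=j$ and $y=-l$.

\medskip
\noindent\textbf{Remark.} \thmref{metric} covers products $g_1^{\varepsilon_1}\cdots g_n^{\varepsilon_n}$ in a group with a two-sided invariant total order, such as a free group or a torsion-free nilpotent group. The metric may be any two-sided invariant one with $0<\dist(g_i,e)\le1$. Indeed, after inverting some of the $g_i$ the product is strictly increasing in every sign.
\medskip

For sums we can remove the loss caused by parity and allow other distributions. Let $v_1,\ldots,v_n$ lie in an abelian group. The \textit{word length} of $x$ is
$$|x|_v=\min\Big\{\sum_{i=1}^n|c_i|:\ x=\sum_{i=1}^nc_iv_i,\ c_i\in\mathbb{Z}\Big\},$$
with $|x|_v=\infty$ if there is no such representation.

\begin{theorem}\label{word}
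Let $v_1,\ldots,v_n$ be non-zero elements of a torsion-free abelian group. Let $U_1,\ldots,U_n$ be independent, with $U_i$ uniform on $\{-m_i+1,-m_i+3,\ldots,m_i-1\}$ for an integer $m_i\ge1$, and put $M=\sum_i(m_i-1)$. If $k\ge0$ is an integer and $|x|_v\ge k$, then
$$\PP(v_1U_1+\cdots+v_nU_n=x)\le\PP(U_1+\cdots+U_n=k+\delta_{M,k}).$$
In particular, \eqref{LO} holds whenever $|x|_v\ge k$.
\end{theorem}

Equality holds in $\mathbb{Z}$ for $v_1=\cdots=v_n=1$ and $x=k+\delta_{M,k}$. Every translation-invariant metric with $\dist(v_i,0)\le1$ for all $i$ has $\dist(x,0)\le|x|_v$, so \thmref{known} is true for all such metrics. For example, if the $v_i$ are real matrices of rank one, then \eqref{LO} holds with $k$ equal to the rank of $x$. There is a gain even on the line. If the weights take the two values $L$ and $L+1$, where $L\in\mathbb{N}$, an integer $1\le x\le L/2$ has word length $2x$, whereas \thmref{known} applies only with $k=1$.

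\medskip
\noindent\textbf{Remark.} For $m_i=m$ and the Euclidean norm, \thmref{word} proves Conjecture~1 of \cite{DJ}, subject to one necessary correction. If $m$ is odd, then $U_1+\cdots+U_n$ is even, so an odd value of $k$ in that conjecture has to be replaced by $k+1$. By conditioning, \thmref{word} extends to variables that are each symmetric and unimodal on $2\mathbb{Z}$ or on $2\mathbb{Z}+1$, as these are mixtures of the uniform ones.
\medskip

The proof of \thmref{main} combines two arguments. The first is an induction on the coordinates, as is usual for concentration inequalities in product spaces (see \cite{Talagrand}). It succeeds where the curve $t\mapsto(f_{n-1}(t),f_{n-1}(s-1-t))$ is convex. The second is a symmetrization in the spirit of Zykov \cite{Zykov}, which controls only linear functions of $(|\cA|,|\cB|)$ and so needs concavity. In general the curve has both convex and concave parts. The key point is that wherever the induction fails to finish the proof, it confines the counterexamples to a cone from which symmetrization cannot escape.

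The proof of \thmref{word} is algebraic. It uses polynomials that go back to Frankl \cite{Frankl85}, in the triangular form of Nagy and Patk\'os \cite{NP}. The linear equation defining an antichain was used to reduce such a dimension count by Heged\H{u}s and R\'onyai \cite{HR}.

\section{Proofs}

We begin with the two short deductions from \thmref{main}. By Pascal's rule, $f_n(r+\frac12)=\frac12\binom{n+1}{r+1}$ for every integer $r\le\frac{n-1}2$.

\medskip
\textit{Proof of Corollary~\ref{diam}.}\, Apply \thmref{main} with $\cA=\cB=\cF$ and $p=q=s/2$. For $s=2r+1$ note that $\frac12\binom{n+1}{r+1}=\frac{n+1}{s+1}\binom nr$. \qed

\medskip
\textit{Proof of \thmref{metric}.}\, Identify a sign vector with the set of its positive coordinates. The fibres $\Phi^{-1}(x)$ and $\Phi^{-1}(y)$ are antichains, and a member of one differs from a member of the other in at least $(j+l)/2$ coordinates. Let $\cA$ be the first fibre and let $\cB$ consist of the complements of the members of the second. \thmref{main} applies with $s=n-\frac{j+l}2$, $p=\frac{n-j}2$ and $q=\frac{n-l}2$. Finally, $2^{-n}f_n(\frac{n-j}2)=\PP(R_{n+\delta}=j)$, and likewise for $l$. \qed

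\medskip
\textit{Proof of \thmref{main}.}\, For $z,z'\in\mathbb{R}^2$ we write $z\le z'$ or $z<z'$ if the inequality holds in both coordinates. For $n\ge1$ we have
\begin{equation}\label{pascal}
f_n(t)=f_{n-1}(t)+f_{n-1}(t-1)\qquad\text{for all }t\le\lfloor n/2\rfloor.
\end{equation}
At integers this is Pascal's rule, together with $\binom{n-1}{n/2}=\binom{n-1}{n/2-1}$ when $t=n/2$. Between integers it follows by linearity.

Call a pair of antichains \textit{$s$-close} if it satisfies the hypothesis of the theorem. Call it a \textit{counterexample at $p$} if in addition $|\cA|>f_n(p)$ and $|\cB|>f_n(q)$, where $q=s-p$. In a counterexample both families are non-empty, so $s\ge0$, and Sperner's theorem \cite{Sperner} gives
\begin{equation}\label{range}
p,q<\lfloor n/2\rfloor.
\end{equation}
Hence there is no counterexample for $n\le1$. Let $n\ge2$, assume the theorem for $n-1$ and all $s$, and suppose that $(\cA,\cB)$ is a counterexample at $p$.

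\medskip
\textit{Step 1: the sections of a counterexample.} For $i\in[n]$ put
$$\cA_i^0=\{A\in\cA:\ i\notin A\},\qquad \cA_i^1=\{A\setminus\{i\}:\ i\in A\in\cA\},$$
and define $\cB_i^0,\cB_i^1$ in the same way. These are antichains on $n-1$ points. For $\sigma\in\{0,1\}$ the pair $(\cA_i^\sigma,\cB_i^\sigma)$ is $s$-close and the pair $(\cA_i^\sigma,\cB_i^{1-\sigma})$ is $(s-1)$-close.

If $|\cA_i^\sigma|>f_{n-1}(p)$, the induction hypothesis for these two pairs gives
$$|\cB|=|\cB_i^\sigma|+|\cB_i^{1-\sigma}|\le f_{n-1}(q)+f_{n-1}(q-1)=f_n(q),$$
which is false. The same reasoning applies with the two families exchanged. So for all $i$ and $\sigma$,
\begin{equation}\label{box}
|\cA_i^\sigma|\le f_{n-1}(p),\qquad|\cB_i^\sigma|\le f_{n-1}(q).
\end{equation}

Put $\gamma(t)=(f_{n-1}(t),f_{n-1}(s-1-t))$. Consider the set of $t\in[p-1,p]$ with $|\cA_i^\sigma|\le f_{n-1}(t)$, and the set of $t\in[p-1,p]$ with $|\cB_i^{1-\sigma}|\le f_{n-1}(s-1-t)$. Both are closed, and by the induction hypothesis they cover the interval. By \eqref{box} the first contains $p$ and the second contains $p-1$. They therefore meet, that is,
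\begin{equation}\label{below}
(|\cA_i^\sigma|,|\cB_i^{1-\sigma}|)\le\gamma(t)\qquad\text{for some }t\in[p-1,p].
\end{equation}

\medskip
\textit{Step 2: the curve $\gamma$ has a concave corner.} Write $p=a+\theta$ with $a\in\mathbb{Z}$ and $0\le\theta<1$. The integers $n$, $s$ and $a$ stay fixed for the rest of the proof. Define
$$e_1=\gamma(a+1)-\gamma(a)=(\alpha_1,-\beta_1),\qquad e_2=\gamma(a-1)-\gamma(a)=(-\alpha_2,\beta_2),$$
so that $\alpha_1,\alpha_2,\beta_1,\beta_2\ge0$. By \eqref{range}, the integers $a+1$ and $s-a=q+\theta$ are at most $\lfloor n/2\rfloor$. Hence \eqref{pascal} gives, for $0\le\tau\le1$,
\begin{equation}\label{edge}
\begin{split}
(f_n(a+\tau),f_n(s-a-\tau))&=\gamma(a+\tau)+\gamma(a+\tau-1)\\
&=2\gamma(a)+\tau e_1+(1-\tau)e_2.
\end{split}
\end{equation}

To any pair $(\cA,\cB)$ of families of subsets of $[n]$ we attach the vectors
$$Z=(|\cA|,|\cB|)-2\gamma(a),\qquad z_i^\sigma=(|\cA_i^\sigma|,|\cB_i^{1-\sigma}|)-\gamma(a).$$
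Then $Z=z_i^0+z_i^1$ for every $i$. By \eqref{edge} and \eqref{below} we have the following for $0\le\tau<1$.
\begin{itemize}
\item[(i)] An $s$-close pair is a counterexample at $a+\tau$ if and only if $Z>\tau e_1+(1-\tau)e_2$.
\item[(ii)] For such a counterexample, each $z_i^\sigma$ is at most some point of one of the segments $[0,\tau e_1]$ and $[0,(1-\tau)e_2]$.
\end{itemize}

Apply (ii) to $z_1^0$ and $z_1^1$ for our counterexample. We get $Z\le\lambda e_1+\mu e_2$, where $\lambda=0$ or $\mu=0$ if the two points lie on the same segment, while $\lambda\le\theta$ and $\mu\le1-\theta$ otherwise. In all cases at least one of $g=\lambda-\theta$ and $h=\mu-(1-\theta)$ is non-positive. By (i) we have $ge_1+he_2>0$, which means that
$$g\alpha_1>h\alpha_2,\qquad h\beta_2>g\beta_1.$$
If $g\le0$, the first inequality forces $h<0$. If $h\le0$, the second forces $g<0$. So both $g$ and $h$ are negative. Multiplying $|h|\alpha_2>|g|\alpha_1\ge0$ by $|g|\beta_1>|h|\beta_2\ge0$ we obtain
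$$\Delta:=\alpha_2\beta_1-\alpha_1\beta_2>0.$$

In particular $e_1,e_2$ form a basis of $\mathbb{R}^2$. Define a cone and a linear functional by
$$K=\{\lambda e_1+\mu e_2:\ \lambda,\mu\ge0\},\qquad\ell(\lambda e_1+\mu e_2)=\lambda+\mu.$$
We have $\beta_2e_1+\beta_1e_2=(-\Delta,0)$ and $\alpha_2e_1+\alpha_1e_2=(0,-\Delta)$. Thus $K$ contains every vector $z\le0$. Every vector $z<0$ lies in the interior of $K$, and so has two positive coefficients in the basis $e_1,e_2$.

\medskip
\textit{Step 3: a linear description of the counterexamples.} Call an $s$-close pair of antichains on $[n]$ \textit{bad} if $Z\in K$ and $\ell(Z)<1$. We claim that the bad pairs are exactly the counterexamples at points of $[a,a+1)$, and that
\begin{equation}\label{cone}
z_i^\sigma\in K\qquad\text{for every bad pair and all }i,\sigma.
\end{equation}

Take a counterexample at $a+\tau$ with $0\le\tau<1$. By (ii), each $z_i^\sigma$ is a point of $K$ plus a non-positive vector, so it lies in $K$. Hence $Z\in K$. By (i) we have $\tau e_1+(1-\tau)e_2-Z<0$, and applying $\ell$ gives $1-\ell(Z)>0$. So the pair is bad.

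Conversely, take a bad pair. The vector $y=(-1,-1)$ has positive coefficients in the basis $e_1,e_2$. Choose $c>0$ with $\ell(Z+cy)=1$. Then $Z+cy=\tau e_1+(1-\tau)e_2$ for some $0<\tau<1$, and $Z>Z+cy$. By (i) the pair is a counterexample at $a+\tau$. This proves the claim, including \eqref{cone}.

\medskip
\textit{Step 4: symmetrization.} For distinct $i,j\in[n]$ let $\rho_{ij}(A)=(A\setminus\{j\})\cup\{i\}$ if $j\in A$ and $i\notin A$, and let $\rho_{ij}(A)=A$ otherwise. This map preserves inclusion and cardinality, and hence strict inclusion. Moreover,
\begin{equation}\label{expand}
|A\sd B|\le|\rho_{ij}(A)\sd\rho_{ji}(B)|.
\end{equation}
Indeed, if each of $A$ and $B$ contains exactly one of $i,j$, these two points contribute $2$ to the right-hand side. Otherwise they contribute equally to the two sides.

Define an operation on pairs by taking \emph{preimages}:
$$T_{ij}(\cA,\cB)=\big(\{A:\ \rho_{ij}(A)\in\cA\},\ \{B:\ \rho_{ji}(B)\in\cB\}\big).$$
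The preimage of an antichain is an antichain, so by \eqref{expand} the operation $T_{ij}$ takes $s$-close pairs to $s$-close pairs.

Under $\rho_{ij}$, a set containing $i$ but not $j$ has two preimages, a set containing $j$ but not $i$ has none, and every other set has one. The two new families therefore have sizes $|\cA_i^1|+|\cA_j^0|$ and $|\cB_i^0|+|\cB_j^1|$. So the vectors attached to $T_{ij}(\cA,\cB)$ and $T_{ji}(\cA,\cB)$ are
\begin{equation}\label{swap}
Z_{ij}=z_i^1+z_j^0,\qquad Z_{ji}=z_j^1+z_i^0,
\end{equation}
and $Z_{ij}+Z_{ji}=2Z$.

There are finitely many bad pairs, and at least one. Call a bad pair \textit{minimal} if $\ell(Z)$ is as small as possible. For a minimal pair, \eqref{cone} and \eqref{swap} show that $Z_{ij}$ and $Z_{ji}$ lie in $K$. Neither has a smaller value of $\ell$ than $Z$, since it would then belong to a bad pair and contradict minimality. As their average is $Z$, we get $\ell(Z_{ij})=\ell(Z_{ji})=\ell(Z)$. Hence every $T_{ij}$ takes minimal bad pairs to minimal bad pairs.

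By bubble sort, there is a fixed composition $\rho$ of maps $\rho_{i,i+1}$ that sends every $A$ to the set of the first $|A|$ elements of $[n]$. The corresponding composition $\rho'$ of the maps $\rho_{i+1,i}$ sends every $B$ to the set of the last $|B|$ elements. Start from a minimal bad pair $(\cA,\cB)$ and apply the operations $T_{i,i+1}$ for these maps, beginning with the map performed last. The result is the pair $(\rho^{-1}(\cA),\rho'^{-1}(\cB))$. It is bad, so it is a counterexample at some $p'$.

Membership in either family of this pair depends only on cardinality. Both are non-empty antichains, so they are single levels, say $u$ and $w$. Put $u'=\min\{u,n-u\}$ and $w'=\min\{w,n-w\}$. The largest symmetric difference of a $u$-set and a $w$-set has size
$$\min\{u+w,\,2n-u-w\}\ge u'+w'.$$
Thus $u'+w'\le s$, and so $u'\le p'$ or $w'\le s-p'$. The two levels have sizes $f_n(u')$ and $f_n(w')$, and $f_n$ is non-decreasing. So they do not form a counterexample at $p'$. This contradiction completes the induction. \qed

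\medskip
\textit{Proof of \thmref{word}.}\, We may assume that $x$ lies in the subgroup generated by the $v_i$. This subgroup is finitely generated and torsion-free, so it embeds in $\mathbb{R}$. Changing the sign of a weight affects neither the word length nor the distribution of the sum. We may therefore take all $v_i$ to be positive reals.

Split $[M]$ into blocks $I_1,\ldots,I_n$ with $|I_i|=m_i-1$, and put $w_j=v_i$ for $j\in I_i$. For $A\subset[M]$ let
$$L(A)=\sum_{j\in A}w_j-\sum_{j\notin A}w_j,$$
and let $\cF=\{A:\ L(A)=x\}$. This is an antichain, and we may assume that it is non-empty. Call $(|A\cap I_1|,\ldots,|A\cap I_n|)$ the \textit{type} of $A$. Types correspond bijectively to the values of $(U_1,\ldots,U_n)$ through $U_i=2|A\cap I_i|-m_i+1$, and then $L(A)=\sum_iv_iU_i$. So the probability to be bounded is $N/(m_1\cdots m_n)$, where $N$ is the number of types that occur in $\cF$.

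For $A,B\in\cF$ we have
$$x=\frac{L(A)+L(B)}2=\sum_{j\in A\cap B}w_j-\sum_{j\notin A\cup B}w_j.$$
The right-hand side has $M-|A\sd B|$ terms, so $|A\sd B|\le M-k$. In particular $k\le M$. Put $r=\lfloor(M-k)/2\rfloor$.

For $T\subset[M]$ let $\chi_T(A)=1$ if $T\subset A$, and $\chi_T(A)=0$ otherwise. These functions are linearly independent. Let $P_t$ be the real span of those with $|T|\le t$. Let $G$ be the group of permutations of $[M]$ that preserve every block, and let $V_t$ be the space of $G$-invariant members of $P_t$. The orbits of $G$ on subsets are the types. Hence
\begin{equation}\label{dim}
\dim V_r-\dim V_{r-1}=N_r,
\end{equation}
where $N_r$ is the number of types of $r$-element sets and $V_{-1}=\{0\}$.

For $A\in\cF$ define $\pi_A\in P_r$ by
$$\pi_A(B)=\prod_{t=1}^r\big(t-|B\setminus A|\big).$$
Then $\pi_A(A)=r!$. If $B\in\cF$, $B\ne A$ and $|B|\le|A|$, then $1\le|B\setminus A|\le\frac12|A\sd B|$. Thus $|B\setminus A|\in\{1,\ldots,r\}$ and $\pi_A(B)=0$. When $\cF$ is ordered by size, the matrix $(\pi_A(B))_{A,B\in\cF}$ is therefore triangular and invertible. So every function on $\cF$ is the restriction of a member of $P_r$. Averaging over $G$, we see that restriction maps $V_r$ onto the $N$-dimensional space of $G$-invariant functions on $\cF$.

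The kernel of this restriction contains $(L-x)V_{r-1}$. We check that multiplication by $L-x$ is injective on $P_{r-1}$. Let $\pi=\sum_Tc_T\chi_T$ be non-zero, and let $t\le r-1$ be the largest size of a set $T$ with $c_T\ne0$. Put $w_T=\prod_{j\in T}w_j$, and put $b_T=c_T/w_T$ for $|T|=t$. For $|Q|=t+1$, the coefficient of $\chi_Q$ in $(L-x)\pi$ is
$$2\sum_{j\in Q}w_jc_{Q\setminus\{j\}}=2w_Q\sum_{T\subset Q}b_T,$$
where from now on $T$ runs over $t$-element sets. Expanding the squares gives the familiar identity
$$\sum_{|Q|=t+1}\Big(\sum_{T\subset Q}b_T\Big)^2=\sum_{|Q|=t-1}\Big(\sum_{T\supset Q}b_T\Big)^2+(M-2t)\sum_Tb_T^2.$$
The right-hand side is positive because $t<M/2$. So $(L-x)\pi\ne0$.

The kernel thus has dimension at least $\dim V_{r-1}$, and \eqref{dim} gives $N\le N_r$. Finally,
$$\frac{N_r}{m_1\cdots m_n}=\PP(U_1+\cdots+U_n=2r-M)=\PP(U_1+\cdots+U_n=k+\delta_{M,k}),$$
by symmetry and since $M-2r=k+\delta_{M,k}$. \qed

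\medskip
\noindent\textbf{Remark.} The word length entered this proof only through the bound on the diameter. Taking all $m_i=2$, we see that \eqref{frankl} holds for odd $s$ as well when $\cF$ is contained in a level set of a linear form with positive coefficients. In that case $G$ is trivial, so the argument applies to any such subfamily of diameter at most $s$.

\section{Open questions and conjectures}

What remains of Frankl's conjecture is the case of odd diameter for general antichains. It would follow from a positive answer to the next question, which asks whether the linear interpolation in \thmref{main} can be replaced by a staircase.

\medskip
\noindent\textbf{Question 1.} Let $a,b\ge0$ be integers, and let $\cA,\cB$ be antichains with $|A\sd B|\le a+b+1<n$ for all $A\in\cA$ and $B\in\cB$. Must $|\cA|\le f_n(a)$ or $|\cB|\le f_n(b)$ hold?
\medskip

Step 4 does not reach this statement. Symmetrization controls only linear functions of the two sizes, and the pairs of levels $(a+1,b)$ and $(a,b+1)$ both satisfy the hypothesis.

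Dzindzalieta and Ju\v{s}kevi\v{c}ius \cite{DJ} asked for an inverse form of \thmref{known}. The same can now be asked of \thmref{word}, where there is no linear functional along which to tilt the signs.

\medskip
\noindent\textbf{Question 2.} Let the weights lie in a torsion-free abelian group. Suppose that $|x|_v=k\le n/2$ and $\PP(S_n=x)\ge n^{-C}\,\PP(R_n=k+\delta_{n,k})$. Do most of the $v_i$ lie in a generalized arithmetic progression of rank $O_C(1)$ and size $n^{O_C(1)}$?

\end{document}
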